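# Hidden Markov Random Fields with Unlimited States: A Sharp Threshold for Overfitting

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Geman, Kehagias and Künsch ([5], [9]) estimate the law of a stationary random field by maximum likelihood over hidden nearest-neighbor Gibbs fields. One index $N$ regularizes their estimator in two ways: it limits the number of hidden states, and it limits the size of the potential. They prove consistency when $N$ grows slowly enough, at a rate depending on the unknown law. This report asks whether the limit on the number of states is needed, and how large the potential may be once that limit is removed.

Let the data fill a cube $V\subset\mathbb Z^d$, let the potential be bounded by $B$, and leave the number of hidden states free. The critical size turns out to be

$$B=\frac{\log|V|}{8d-4}.$$

Suppose $B\to\infty$ while staying below this value by a suitable multiple of $\log\log|V|$. Then, for every stationary ergodic source, the maximized log likelihood per site converges to minus the entropy. If the source also satisfies a Gaussian concentration bound, all near-maximizers are consistent in relative entropy. On the other hand, if $d\ge2$ and $B$ exceeds the critical value by an amount tending to infinity, then every data set can be memorized. For $d=1$, an example shows that the constant $1/4$ cannot be raised.

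The closest earlier results that we know all depend on the number of states. Besides [5] and [9], they include the oracle inequality of Lehéricy [10], for chains with $O(\log n)$ states, and the redundancy bounds of Han, Jiang and Wu [6], which are quadratic in the number of states. The principle that the size of the weights can replace the size of a model is Bartlett's [2], for neural networks. Our upper bound combines sampling of states at each site, as in [7], with non-uniform sampling of edges, as in [3]. The main new ingredient is the inequality of Lemma 2.4.1, which yields the exact constant. Our lower bound stores a table in the interaction between two sites, an idea used for tile systems in [1].

## 2 The general case

### 2.1 Gibbs measures and likelihoods

Let $E=\{0,\dots,M-1\}$ with $M\ge2$, and let the hiding function be $f(x)=x \bmod M$. A *bond* is a pair $(t,t+e_j)$ of sites of $\mathbb Z^d$. The letter $C$ denotes constants that depend only on $d$ and $M$.

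A nearest-neighbor potential $\Psi=(\Psi_0,\dots,\Psi_d)$ on $\{0,\dots,N\}$ consists of a function $\Psi_0$ of one state and functions $\Psi_1,\dots,\Psi_d$ of an ordered pair of states. For $B\ge1$ put

$$\mathcal P(B)=\{\Psi:\ N\ge M-1\text{ arbitrary},\ |\Psi_j|\le B\text{ for }0\le j\le d\}.$$

The sieve $\mathcal P_N$ of [5] is the part of $\mathcal P(N)$ with exactly $N+1$ states. For finite $U\subset\mathbb Z^d$, the hidden law on $E^U$ with free boundary is

$$P^\Psi_U(y)\ \propto\sum_{x:\,f(x)=y}\exp\Big(-\sum_{t\in U}\Psi_0(x_t)-\sum_{(t,t+e_j)\subset U}\Psi_j(x_t,x_{t+e_j})\Big).$$

We observe a stationary $E$-valued field $Z$ on $V_n=\{1,\dots,n\}^d$. Its law is $\mu_0$, and its specific entropy is $s(\mu_0)$. Write

$$L_n(\Psi,z)=n^{-d}\log P^\Psi_{V_n}(z_{V_n}).$$

**Lemma 2.1.1** *Let $\Psi\in\mathcal P(B)$.*

*i) Changing one coordinate of $y$ changes $\log P_U^\Psi(y)$ by at most $CB$.*

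*ii) If $\Lambda=V_\ell$ and $n\ge\ell^2$, then for all $z$*

$$\Big|L_n(\Psi,z)-(n\ell)^{-d}\sum_{t:\,\Lambda+t\subset V_n}\log P^\Psi_\Lambda(z_{\Lambda+t})\Big|\le CB/\ell .$$

*iii) The limit $\bar L(\Psi)=\lim_n \mathbb E L_n(\Psi,Z)$ exists, and $|\mathbb EL_n(\Psi,Z)-\bar L(\Psi)|\le CB/n$. If $\mu_0$ is ergodic, then $L_n(\Psi,Z)\to\bar L(\Psi)$ a.s.*

*iv) Replacing the free boundary by a fixed boundary condition, or by an infinite-volume Gibbs measure for $\Psi$, changes $L_n$ by at most $4dB/n$.*

**Proof**

Deleting one bond from the energy changes every probability by a factor of at most $e^{2B}$. At an isolated site, each symbol $a\in E$ has probability

$$m_a\ge e^{-2B}/(2M).\tag{1}$$

Isolating one site gives i). Deleting the $2dn^{d-1}$ bonds that leave $V_n$ gives iv) for fixed boundary conditions, and a Gibbs measure is a mixture of these.

For ii), tile $\mathbb Z^d$ by translates of $\Lambda$, and delete every bond that is not inside a tile contained in $V_n$. This deletes at most $C(n^d/\ell+\ell n^{d-1})$ bonds and isolates at most $C\ell n^{d-1}$ sites. Now average over the $\ell^d$ positions of the tiling.

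Part iii) follows from ii) by taking expectations, or by applying the ergodic theorem, and letting first $n$ and then $\ell$ tend to infinity. □

By iv), all hidden stationary Gibbs laws $\mu$ with potential $\Psi$ have the same specific relative entropy $h(\mu_0,\mu)$, computed along cubes. We denote it by

$$h(\mu_0,\Psi)=-s(\mu_0)-\bar L(\Psi)\ \ge 0 .$$

This is the loss used in [5].

### 2.2 Main results

The class $\mathcal P(B)$ is not compact, so we work with near-maximizers:

$$L_n^*(B,z)=\sup_{\Psi\in\mathcal P(B)}L_n(\Psi,z),$$

$$ML_n(B,\epsilon)=\{\Psi\in\mathcal P(B):L_n(\Psi,z)\ge L_n^*(B,z)-\epsilon\}.$$

We say that $\mu_0$ has *Gaussian concentration* if there is $c>0$ such that, for every function $F$ of finitely many coordinates and every $u>0$,

$$\mu_0(|F-\mathbb EF|>u)\le2\exp\Big(-cu^2\Big/\sum_t\delta_t(F)^2\Big).$$

Here $\delta_t(F)$ is the largest change in $F$ caused by changing coordinate $t$. Examples are i.i.d. fields, Gibbs measures under Dobrushin's uniqueness condition [8], and finitary codings of i.i.d. fields whose coding volume has a finite second moment ([4], Theorem 3.1).

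**Theorem 2.1** *Let $d\ge1$, let $\mu_0$ be stationary and ergodic, and let $B_n\to\infty$ with*

$$B_n^{4d+3}\,e^{(8d-4)B_n}/|V_n|\to0 .\tag{2}$$

*i) $L_n^*(B_n,Z)\to-s(\mu_0)$ a.s.*

*ii) If $\mu_0$ has Gaussian concentration, then for every $\epsilon_n\downarrow0$, almost surely,*

$$\sup_{\Psi\in\mathcal P(B_n)}|L_n(\Psi,Z)-\bar L(\Psi)|\to0\qquad\text{and}\qquad\sup_{\Psi\in ML_n(B_n,\epsilon_n)}h(\mu_0,\Psi)\to0 .$$

**Theorem 2.2** *Let $d\ge2$ and $e^{(8d-4)B_n}/|V_n|\to\infty$.*

*i) $L_n^*(B_n,z)\to0$ uniformly in $z$.*

*ii) Suppose moreover that $\liminf B_n/\log|V_n|>1/(8d-4)$. Then there are $\theta>0$, $\epsilon_n\to0$ and estimators $\Psi_n(z)\in ML_n(B_n,\epsilon_n)$ such that, for every stationary $\mu_0$,*

$$\liminf_n\ \min_z\ h(\mu_0,\Psi_n(z))\ge\theta\, s(\mu_0).$$

**Remarks.**

1. Take $d\ge2$ and $B_n=\gamma\log|V_n|$. For every ergodic source, the limit of $L_n^*$ is $-s(\mu_0)$ when $0<\gamma<1/(8d-4)$, and is $0$ when $\gamma>1/(8d-4)$. In the plane the jump is at $\gamma=1/12$. The values of $B_n$ covered by neither theorem form a window of width $O(\log\log|V_n|)$.

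2. The constant has a geometric meaning. A bond can carry about $e^{2B}$ distinguishable signals, and $4d-2$ bonds leave a pair of adjacent sites. The interaction within the pair can therefore serve as a table with about $e^{2B(4d-2)}$ entries. Lemma 2.3.1 shows that no use of the hidden states does essentially better.

3. If $\mu_0$ is merely ergodic, the conclusions of Theorem 2.1 ii) still hold when $B_n\to\infty$ slowly enough, at a rate depending on $\mu_0$ (see §2.3). We do not claim the explicit rate (2) in that generality. Theorem 2.2 ii) concerns some near-maximizers, not all of them.

4. Both theorems remain true if the likelihood uses a fixed boundary condition, as in [5]. This follows from Lemma 2.1.1 iv), because every potential used in the proofs is bounded by $O(\log n)$.

### 2.3 Three basic lemmas

The first lemma bounds the metric entropy of $\mathcal P(B)$ without reference to the number of states.

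**Lemma 2.3.1** *For $B\ge1$ and $\ell\ge2$ there is a finite set $\mathcal N\subset\mathcal P(B)$ with*

$$\log|\mathcal N|\le C\,\ell^{4d}\,e^{(8d-4)B}\,(B+\log\ell)$$

*and the following property. For every $\Psi\in\mathcal P(B)$ there is $\Psi'\in\mathcal N$ such that $|L_n(\Psi,z)-L_n(\Psi',z)|\le CB/\ell$ for all $z$ and all $n\ge\ell^2$.*

The second is a variant of the approximation lemma of [5] (Lemma 3.3.2 there), included for completeness.

**Lemma 2.3.2** *For every stationary $\mu_0$, $\ \inf_{\Psi\in\mathcal P(B)}h(\mu_0,\Psi)\to0$ as $B\to\infty$.*

The third provides the potentials that memorize.

**Lemma 2.3.3** *Let $d\ge2$, $n\ge2$, $B\ge1$ and $Q=2^{4d-2}\lceil n^{d/(4d-2)}\rceil$. For every $z\in E^{V_n}$ there is $\Psi\in\mathcal P(B)$ such that*

*i) $L_n(\Psi,z)\ge-C\,(n^{-1}\log Q+Qe^{-2B})$;*

*ii) for every stationary $\mu_0$ and $0\le\theta<1$,*

$$(1-\theta)\,h(\mu_0,\Psi)\ge\theta\, s(\mu_0)-CQ^{1+\theta}e^{-2(1-\theta)B}.$$

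We first deduce the theorems from these lemmas.

**Proof of Theorem 2.1**

By (2), $B_n=O(\log n)$. Choose $\omega_n\to\infty$, with $\omega_n\le B_n$, so slowly that (2) still holds after multiplication by $\omega_n^{4d}$. Let $\mathcal N_n$ be given by Lemma 2.3.1 with $B=B_n$ and $\ell=\ell_n=\lceil\omega_nB_n\rceil$. Then $\ell_n^2\le n$ eventually, and

$$B_n/\ell_n\to0,\qquad B_n^2\,n^{-d}\log|\mathcal N_n|\to0 .\tag{3}$$

For i), let $R_n$ be the average of the laws $P^\Psi_{V_n}$ over $\Psi\in\mathcal N_n$. The ratio $R_n(Z_{V_n})/\mu_0(Z_{V_n})$ has mean at most one. By Markov's inequality and the Borel–Cantelli lemma, it is almost surely at most $n^2$ for all large $n$. For such $n$,

$$L_n^*(B_n,Z)\le n^{-d}\big(\log\mu_0(Z_{V_n})+2\log n+\log|\mathcal N_n|\big)+CB_n/\ell_n .$$

The Shannon–McMillan–Breiman theorem for $\mathbb Z^d$ [11] states that $n^{-d}\log\mu_0(Z_{V_n})\to-s(\mu_0)$ a.s. Together with (3), this gives $\limsup L_n^*\le-s(\mu_0)$.

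Conversely, each fixed $\Psi$ belongs to $\mathcal P(B_n)$ for large $n$, so $\liminf L_n^*\ge\bar L(\Psi)$ a.s. By Lemma 2.3.2, a sequence of such $\Psi$ has $\bar L(\Psi)\to-s(\mu_0)$.

For ii), Gaussian concentration and Lemma 2.1.1 i) give a constant $c'>0$ with

$$\mu_0\Big(\max_{\Psi\in\mathcal N_n}|L_n(\Psi,Z)-\mathbb EL_n(\Psi,Z)|>u\Big)\le2|\mathcal N_n|\exp(-c'u^2n^d/B_n^2).$$

By (3), the right side is summable for every $u>0$. Lemmas 2.3.1 and 2.1.1 iii) then show that

$$g_n=\sup_{\Psi\in\mathcal P(B_n)}|L_n(\Psi,Z)-\bar L(\Psi)|\to0\quad\text{a.s.}$$

Every $\Psi\in ML_n(B_n,\epsilon_n)$ satisfies

$$h(\mu_0,\Psi)\le\inf_{\Psi'\in\mathcal P(B_n)}h(\mu_0,\Psi')+2g_n+\epsilon_n,$$

and Lemma 2.3.2 completes the proof. □

For Remark 3, fix $B$. Applying Lemma 2.1.1 iii) to each element of $\mathcal N$, and then letting $\ell\to\infty$, gives $\sup_{\mathcal P(B)}|L_n-\bar L|\to0$ a.s. for any ergodic $\mu_0$. The Borel–Cantelli argument of [5], §2.2, then allows $B$ to grow slowly with $n$.

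**Proof of Theorem 2.2**

Apply Lemma 2.3.3 with $B=\min(B_n,\log Q)$, and call the resulting potential $\Psi_n(z)$. The hypothesis gives $Qe^{-2B}\to0$. Hence $L_n(\Psi_n(z),z)\ge-\epsilon_n$ for a sequence $\epsilon_n\to0$ independent of $z$. Since $L_n^*\le0$, this proves i) and shows that $\Psi_n(z)\in ML_n(B_n,\epsilon_n)$.

Under the hypothesis of ii), there is $\eta\in(0,1]$ with $e^{2B}\ge Q^{1+\eta}$ for large $n$. Take $\theta=\eta/4$. The error term in Lemma 2.3.3 ii) is then at most $CQ^{3\theta-\eta}$, which tends to zero. □

### 2.4 Proof of the first basic lemma

Put $\Lambda=V_\ell$, $v=\ell^d$ and $K=\lceil e^{2B}\rceil$. Below, "bond" means a bond inside $\Lambda$. We describe $P_\Lambda^\Psi$, up to a constant factor, by a few short lists whose format does not depend on $\Psi$.

Fix $\Psi\in\mathcal P(B)$. Let $p$ be the probability vector proportional to $e^{-\Psi_0}$. Let $m_a=p(f^{-1}(a))$, and let $p_a$ be $p$ conditioned on $f^{-1}(a)$. For a bond $b$ in direction $j$, let $W_b$ be $e^{-\Psi_j-B}$ rounded up to a multiple of $1/(Kdv)$. Thus $1/K\le W_b\le1$.

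For $w\in E^\Lambda$ define

$$p_w(x)=\prod_tp_{w_t}(x_t),\qquad W(x)=\prod_bW_b(x),\qquad \Xi(w)=\sum_xp_w(x)W(x).$$

The rounding changes $W(x)$ by a factor of at most $e$. Therefore $P_\Lambda^\Psi(w)$ is within a factor $e$ of the probability proportional to $\Xi(w)\prod_tm_{w_t}$.

*A local inequality.* For states $\xi,\xi'$ with $f(\xi)=a$ and $f(\xi')=a'$, consider the three averages

$$D_b^0=\sum_{y,y'}p_a(y)p_{a'}(y')W_b(y,y'),$$

$$D^1_b=\sum_{y'}p_{a'}(y')W_b(\xi,y'),\qquad D^2_b=\sum_yp_a(y)W_b(y,\xi').$$

Set

$$J_b(\xi,\xi')=\Big\lceil W_b(\xi,\xi')\big/\min(D_b^0,D_b^1,D_b^2)\Big\rceil .$$

Each ratio $W_b/D^i_b$ is at most $K$ and has mean one under $p_a\otimes p_{a'}$. Hence

$$1\le J_b\le K,\qquad \mathbb E_{p_a\otimes p_{a'}}J_b\le4 .\tag{4}$$

For a configuration $x$ put $j_t(x)=\min_{b\ni t}J_b(x)$. For $S\subset\Lambda$, let $\mathcal E(S)$ be the set of bonds meeting $S$, and $\mathcal I(S)$ the set of bonds inside $S$. If $f(x)=w$, put

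$$\Xi_S(x)=\sum_{y:\ y=x\text{ off }S}\ \prod_{t\in S}p_{w_t}(y_t)\prod_{b\in\mathcal E(S)}W_b(y).$$

**Lemma 2.4.1** *For every $x$ and $S$,*

$$\prod_{b\in\mathcal E(S)}W_b(x)\prod_{b\in\mathcal I(S)}J_b(x)\ \le\ \Xi_S(x)\prod_{t\in S}K^{2d-1}j_t(x).$$

**Proof**

Let each $t\in S$ choose one bond at which the minimum $j_t(x)$ is attained. Let $G\subset\mathcal E(S)$ be the set of bonds chosen by all of their endpoints that lie in $S$. No site of $S$ lies on two bonds of $G$, because it chooses only one.

In the sum defining $\Xi_S(x)$, replace $W_b(y)$ by its lower bound $1/K$ for every $b\notin G$. The sum then factorizes. Each $b\in G$ contributes one of the averages $D_b^0,D_b^1,D_b^2$, and each of these is at least $W_b(x)/J_b(x)$. Using $W_b(x)\le1$ for $b\notin G$, we obtain

$$\frac{\prod_{b\in\mathcal E(S)}W_b(x)}{\Xi_S(x)}\le K^{|\mathcal E(S)|}\prod_{b\in G}\frac{J_b(x)}K .\tag{5}$$

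Let $c_b$ be the number of sites that choose $b$. Then

$$\frac{\prod_{t\in S}K^{2d-1}j_t(x)}{\prod_{b\in\mathcal I(S)}J_b(x)}=K^{2d|S|-|\mathcal I(S)|}\prod_{b\in\mathcal E(S)}\Big(\frac{J_b(x)}K\Big)^{c_b-1_{[b\in\mathcal I(S)]}} .\tag{6}$$

The last exponent equals $1$ for $b\in G$ and is at most $0$ otherwise. Also $J_b\le K$ and $|\mathcal E(S)|\le2d|S|-|\mathcal I(S)|$. So (6) is at least the right side of (5). □

*A random list.* Put $A=64v$ and $I=AK^{2d}$. For $t\in\Lambda$, $a\in E$ and $1\le k\le I$, draw independent states $\xi_{t,a,k}$ with law $p_a$.

For each bond $b=(s,t)$ and each $(a,a',k,k')$, evaluate $J=J_b$ and $W_b$ at $(\xi_{s,a,k},\xi_{t,a',k'})$, and toss an independent coin with success probability $1/J$. Put the entry $(b,a,a',k,k',J,W_b)$ on the list if the coin succeeds and

$$\max(k,k')\le AK^{2d-1}J .$$

For given $(b,a,a')$, the expected number of entries is $A^2K^{4d-2}\,\mathbb EJ_b$. By (4), the expected length of the list is at most

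$$H=4dvM^2A^2K^{4d-2}.$$

Given $w$, call $\kappa\in\{1,\dots,I\}^\Lambda$ *admissible* if, for every bond $b=(s,t)$, the list has an entry beginning with $(b,w_s,w_t,\kappa_s,\kappa_t)$. Reading $J_b$ and $W_b$ from these entries, define

$$\tilde\Xi(w)=\sum_{\kappa\text{ admissible}}\frac{\prod_bJ_bW_b}{\prod_t\lambda_t},\qquad\text{where }\lambda_t=AK^{2d-1}\min_{b\ni t}J_b .$$

The function $\tilde\Xi$ is determined by the list alone.

**Lemma 2.4.2** *For every $w$, $\ \mathbb E\tilde\Xi(w)=\Xi(w)$ and $\mathbb E\tilde\Xi(w)^2\le(1+1/A)^v\,\Xi(w)^2$.*

**Proof**

For fixed $\kappa$, the configuration $x=(\xi_{t,w_t,\kappa_t})_t$ has law $p_w$. The vector $\kappa$ is admissible exactly when its coins all succeed and $\kappa_t\le\lambda_t(x)$ for all $t$. Averaging over the coins cancels the factors $J_b$. Since $\lambda_t(x)$ is an integer not exceeding $I$,

$$\mathbb E\tilde\Xi(w)=\sum_xp_w(x)W(x)\sum_\kappa\prod_t\frac{1_{[\kappa_t\le\lambda_t(x)]}}{\lambda_t(x)}=\Xi(w).$$

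For the second moment, group the pairs $(\kappa,\kappa')$ according to the set $S$ of sites where they agree. The corresponding configurations $x,x'$ agree on $S$ and are otherwise independent. The two vectors share a coin exactly on the bonds of $\mathcal I(S)$, so averaging over the coins leaves the factor $\prod_{b\in\mathcal I(S)}J_b(x')$.

Given $x$ and $x'$, at most $\prod_{t\in\Lambda}\lambda_t(x)\prod_{t\notin S}\lambda_t(x')$ such pairs satisfy the index bounds. The contribution of $S$ is therefore at most

$$\sum_xp_w(x)W(x)\sum_{x':\ x'=x\text{ on }S}\ \Big(\prod_{t\notin S}p_{w_t}(x'_t)\Big)\,\frac{W(x')\prod_{b\in\mathcal I(S)}J_b(x')}{\prod_{t\in S}\lambda_t(x')} .$$

By Lemma 2.4.1 applied to $x'$, the fraction is at most

$$A^{-|S|}\,\Xi_S(x')\prod_{b\notin\mathcal E(S)}W_b(x').$$

This bound does not depend on $x'_S$, and inserting it makes the inner sum equal to $A^{-|S|}\Xi(w)$. Thus $S$ contributes at most $A^{-|S|}\Xi(w)^2$. Summing over $S$ proves the lemma. □

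*Counting the descriptions.* We have $(1+1/A)^v-1<1/32$. By the inequalities of Chebyshev and Markov, for each $w$ the following two statements hold together with probability at least $3/4$: the list has at most $8H$ entries, and $\frac12\le\tilde\Xi(w)/\Xi(w)\le\frac32$.

Let $R$ be the least odd integer exceeding $8v\log M$. Draw $R$ independent lists, and replace each one longer than $8H$ by the empty list. By Hoeffding's inequality, the median of the $R$ values $\tilde\Xi(w)$ fails to be within a factor $2$ of $\Xi(w)$ with probability at most $e^{-R/8}<M^{-v}$. Some choice of lists therefore works for all $w$ at once.

Assign to $\Psi$ such a choice of lists, together with the numbers $\log m_a$ rounded to multiples of $1/v$. By (1), the rounded numbers have at most $(CBv)^M$ possible values. Each list entry comes from a fixed set of size $dv\cdot M^2\cdot I^2\cdot K\cdot Kdv$. The logarithm of the number of possible descriptions is therefore at most

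$$C\,RH\,(B+\log\ell)\le C\,v^4K^{4d-2}(B+\log\ell).$$

Let $\mathcal N$ contain one potential for each description that occurs. Since $K\le2e^{2B}$, it has the required size. If $\Psi$ and $\Psi'$ have the same description, then $|\log P^\Psi_\Lambda-\log P^{\Psi'}_\Lambda|\le C$ everywhere. Lemma 2.1.1 ii) now gives Lemma 2.3.1. □

### 2.5 Proof of the second basic lemma

The remaining constructions are easier to describe with weighted states.

**Lemma 2.5.1** *Let $\mathcal X$ be a finite set with labels $g:\mathcal X\to E$, weights $p>0$, and kernels $W_1,\dots,W_d$ on $\mathcal X^2$ with values in $[e^{-2B},1]$. Suppose that the label masses $m_a=p(g^{-1}(a))$ are positive and differ by factors of at most $e^B$. Then there is $\Psi\in\mathcal P(B)$ such that, for all finite $U$,*

$$P^\Psi_U(y)=\frac1{\Xi_U}\sum_{x:\,g(x)=y}\mathrm w(x),\qquad \mathrm w(x)=\prod_{t\in U}p(x_t)\prod_{(t,t+e_j)\subset U}W_j(x_t,x_{t+e_j}),$$

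*where $\Xi_U=\sum_x\mathrm w(x)$.*

**Proof**

For large $R$, choose positive integers $n_\xi$, $\xi\in\mathcal X$, which sum to $R$ on each set $g^{-1}(a)$, and for which $n_\xi/R$ is within a factor $e^{B/2}$ of $p(\xi)/m_{g(\xi)}$. Replace $\xi$ by $n_\xi$ copies, each with weight $p(\xi)/n_\xi$ and with the interactions of $\xi$. Number the $RM$ copies so that the label of each is its residue modulo $M$.

The new weights differ by factors of at most $e^{2B}$, so they are proportional to $e^{-\Psi_0}$ with $|\Psi_0|\le B$. Take $\Psi_j=-\log W_j-B$. □

*Cell models.* Let $\Delta$ be a cube of side $\lambda\ge2$. A state has a *role* $r\in\Delta$, a *picture* $\pi\in E^\Delta$, and possibly further components. Its label is $\pi(r)$. A bond $(t,t+e_j)$ with states $(r,\pi,\dots)$ and $(r',\pi',\dots)$ is *sound* if the following rules hold, along with any that are added later.

- **(S1)** $r'\equiv r+e_j \pmod\lambda$.
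- **(S2)** If $r+e_j\in\Delta$, then $\pi'=\pi$.

The kernel equals $1$ on sound bonds and $e^{-2B}$ on all others.

Let $U$ be a cube, let $\beta$ be the number of bonds leaving $U$, and let $F$ be a set of bonds inside $U$. Consider the configurations in which all bonds outside $F$ are sound. We record two facts about them.

**(a)** There are at most $|\Delta|^{|F|+1}$ assignments of roles. Indeed, deleting $F$ leaves at most $|F|+1$ components, and on each of them one role determines the rest.

**(b)** Given the roles, join $t$ to $t+e_j$ when this bond is outside $F$ and $r_t+e_j\in\Delta$. Call the resulting components *pieces*. On a piece, both the picture and the vector $r_t-t$ are constant. Call a piece *damaged* if it meets a bond that belongs to $F$ or leaves $U$. There are at most $2|F|+\beta$ damaged pieces. Every other piece is a full translate of $\Delta$ with all bonds sound.

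**Proof of Lemma 2.3.2**

Let $\rho$ be the average of the law of $Z_\Delta$ and the uniform law on $E^\Delta$. Use the cell model with states $(r,\pi)$ and weights $p(r,\pi)=\rho(\pi)^{1/|\Delta|}\le1$. Lemma 2.5.1 applies once $B$ is large.

Summing over the picture gives $1$ for an undamaged piece, and at most $M^{|\Delta|}$ for a damaged one. Summing also over the set $F$ of unsound bonds, we get

$$\Xi_U\le\sum_Fe^{-2B|F|}\,|\Delta|^{|F|+1}M^{|\Delta|(2|F|+\beta)}\le C_\Delta^{\,\beta}\,(1+C_\Delta e^{-2B})^{d|U|},$$

where $C_\Delta$ does not depend on $B$ or $U$.

If $U$ is tiled by translates of $\Delta$, then every $y\in E^U$ is the label configuration of some $x$ with all bonds sound and with weight $\prod_{\text{tiles}}\rho(y_{\text{tile}})$. Writing $H(\cdot)$ for entropy, we conclude that

$$\bar L(\Psi)\ge\frac{\mathbb E\log\rho(Z_\Delta)}{|\Delta|}-dC_\Delta e^{-2B}\ge-\frac{H(Z_\Delta)+\log2}{|\Delta|}-dC_\Delta e^{-2B}.$$

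Let $B\to\infty$, and then $\lambda\to\infty$. □

### 2.6 Proof of the third basic lemma

We use a cell model with $\Delta=\{-3,\dots,3\}^d$. Each cell has an address, which is carried by $D=4d-2$ counters. The counters arrive at the pair of sites $\{0,e_1\}$ along the $D$ bonds that leave this pair. The bond $(0,e_1)$ then looks up the picture of the cell.

*The wiring.* Each counter travels along a line parallel to $e_1$ and leaves it by a branch. In the first two rows of the table, $2\le j\le d$ and $\sigma=\pm1$, so there are $4(d-1)+2=D$ lines in all.

| Line | Branch |
|---|---|
| $\sigma e_j+\mathbb Ze_1$ | from $\sigma e_j$ to $0$ |
| $2\sigma e_j+\mathbb Ze_1$ | from $e_1+2\sigma e_j$ straight to $e_1$ |
| $3e_2+\mathbb Ze_1$ | from $-e_1+3e_2$ straight to $-e_1$, then to $0$ |
| $-3e_2+\mathbb Ze_1$ | from $2e_1-3e_2$ straight to $2e_1$, then to $e_1$ |

Let $\Gamma_i$ be the union of the translates under $7\mathbb Z^d$ of the $i$-th line and its branch. The following properties can be read from the table.

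- Each $\Gamma_i$ is a forest, and all of its components are infinite.
- Each $\Gamma_i$ contains exactly one of the sites $0$ and $e_1$.
- No bond belongs to two of the $\Gamma_i$, although they may share sites.

For the last property, note that the lines are distinct modulo $7$ and that none of them is the axis $\mathbb Ze_1$. The only branch bonds parallel to $e_1$ are two different bonds of that axis. The other branch bonds are distinguished by their first coordinate ($0$, $1$, $-1$ or $2$), their direction, and the sign $\sigma$.

*The model.* Let $q=\lceil n^{d/D}\rceil$. By Bertrand's postulate there are primes $q_i\in(2^{i-1}q,2^iq]$ for $1\le i\le D$. They are distinct, each is at most $Q$, and their product exceeds $n^d$.

A state with role $r$ carries a counter $c_i\in\mathbb Z/q_i$ for each $i$ such that $r$ is a site of $\Gamma_i$. Its weight is

$$p=\prod_{i:\ r\in\Gamma_i}q_i^{\deg_i(r)/2-1},$$

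where $\deg_i(r)$ is the degree of $r$ in $\Gamma_i$. Given a table $T:\prod_i\mathbb Z/q_i\to E^\Delta$, we add two rules for soundness.

- **(S3)** If $(r,r+e_j)$ is a bond of $\Gamma_i$, then $c_i'=c_i$ when $r+e_j\in\Delta$, and $c_i'=c_i+1$ otherwise.
- **(S4)** If $r=0$ and $j=1$, then $\pi=T(c_1,\dots,c_D)$, each counter being read from the end of the bond that carries it.

The weight does not depend on the picture, so all label masses are equal. Lemma 2.5.1 therefore gives a potential $\Psi\in\mathcal P(B)$.

*A sound configuration.* Write each site as $r+7u$ with $r\in\Delta$, and give the cell $\Delta+7u$ the address

$$a(u)=u_1+nu_2+\dots+n^{d-1}u_d .$$

Let $x^*$ have role $r$ at this site, counters $c_i=a(u)\bmod q_i$, and the picture that $T$ assigns to these residues. Every bond of $x^*$ is sound.

The cells that meet $V_n$ have $u\in\{0,\dots,n-1\}^d$, so their addresses are distinct integers in $[0,n^d)$. By the Chinese remainder theorem, their vectors of residues are distinct. We can therefore choose $T$ so that the labels of $x^*$ on $V_n$ are the data $z$.

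**Lemma 2.6.1** *For every cube $U$ with $\beta$ leaving bonds, and every $0\le\theta<1$,*

$$\mathrm w(x_U^*)\ge Q^{-\beta/2},\qquad\sum_x\mathrm w(x)^{1-\theta}\le(CQ)^\beta\big(1+CQ^{1+\theta}e^{-2(1-\theta)B}\big)^{d|U|}.$$

**Proof**

Fix the set $F$ of unsound bonds, and fix the roles. For each $i$, form a graph on the sites of $U$ that carry the counter $c_i$. Its edges are the bonds $(t,t+e_j)$ outside $F$ for which $(r_t,r_t+e_j)$ is a bond of $\Gamma_i$.

On a component $\tau$ of this graph, $r_t-t$ is constant modulo $7$. So $\tau$ is a translate of a connected subgraph of $\Gamma_i$, and hence a tree.

The role of a site $t\in\tau$ assigns $\deg_i(r_t)$ of the bonds at $t$ to $\Gamma_i$. Each of these is an edge of $\tau$, belongs to $F$, or leaves $U$. In the last two cases we call it a *loose end* at $t$. Let $\nu(\tau)$ be the number of loose ends at the sites of $\tau$.

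The components of $\Gamma_i$ are infinite, so $\nu(\tau)\ge1$. The $\Gamma_i$ share no bonds, so

$$\sum_i\sum_\tau\nu(\tau)\le2|F|+\beta .\tag{7}$$

Since $\tau$ is a tree, $\sum_{t\in\tau}\deg_i(r_t)=2(|\tau|-1)+\nu(\tau)$. Its contribution to the product of the weights is therefore

$$\prod_{t\in\tau}q_i^{\deg_i(r_t)/2-1}=q_i^{\nu(\tau)/2-1}\ \ge\ Q^{-\nu(\tau)/2}.$$

Taking $F=\emptyset$ and using (7) gives the first assertion.

For the second, (S3) leaves at most $q_i$ choices for the counters on $\tau$. Summing over them, $\tau$ contributes to $\sum\mathrm w^{1-\theta}$ a factor of at most

$$q_i\cdot q_i^{(1-\theta)(\nu(\tau)/2-1)}=q_i^{\theta+(1-\theta)\nu(\tau)/2}\le Q^{(1+\theta)\nu(\tau)/2}.$$

By (7), the product over all trees is at most $Q^{(1+\theta)|F|+\beta}$.

Given the counters, (S4) determines the picture on every undamaged piece. By facts (a) and (b) of §2.5, the roles and the remaining pictures can be chosen in at most $C^{|F|+\beta}$ ways. Finally, the unsound bonds contribute $e^{-2(1-\theta)B|F|}$. Summing over $F$ proves the lemma. □

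**Proof of Lemma 2.3.3**

For i), take $U=V_n$ and $\theta=0$ in Lemma 2.6.1, so that $\beta=2dn^{d-1}$, and use $P^\Psi_{V_n}(z)\ge\mathrm w(x^*_{V_n})/\Xi_{V_n}$.

For ii), keep $\Psi$ fixed and let $U$ be any cube. Jensen's inequality and the subadditivity of $u\mapsto u^{1-\theta}$ give

$$(1-\theta)\,\mathbb E\log P_U^\Psi(Z_U)+H(Z_U)\le\log\sum_yP_U^\Psi(y)^{1-\theta}\le\log\sum_x\Big(\frac{\mathrm w(x)}{\Xi_U}\Big)^{1-\theta}.$$

Since $\Xi_U\ge\mathrm w(x^*_U)$, Lemma 2.6.1 bounds the right side by

$$C\beta\log Q+C|U|Q^{1+\theta}e^{-2(1-\theta)B}.$$

Divide by $|U|$ and let $U$ grow. This yields

$$(1-\theta)\bar L(\Psi)+s(\mu_0)\le CQ^{1+\theta}e^{-2(1-\theta)B},$$

which is ii). □

## 3 The one-dimensional case

Theorem 2.1 includes $d=1$, where the critical value is $\frac14\log n$. The wiring of §2.6 needs a second dimension. Nevertheless, the familiar overfitting of a Markov chain on long words shows that the constant is still the right one.

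**Theorem 3.1** *Let $d=1$, and let $Z$ be i.i.d. and uniform on $E$. If $\frac12<\alpha<1$ and $\liminf B_n/\log n>\alpha/2$, then almost surely*

$$\liminf_nL_n^*(B_n,Z)\ge-\frac{1-\alpha}\alpha\log M>-s(\mu_0).$$

*In particular, for this source, Theorem 2.1 i) and the uniform law in Theorem 2.1 ii) fail whenever $\liminf B_n/\log n>1/4$.*

**Remark.** The one-dimensional sieve of [5] bounds transition probabilities only from below. With unlimited states, a lower bound is not enough, even one as strong as $c/(N+1)$ with fixed $c<1-1/M$. Let the chain follow a cycle spelling out the data with probability $1-c$, and jump to a uniformly chosen state otherwise. Its log likelihood per site is at least $\log(1-c)-o(1)$, which exceeds $-\log M$.

**Proof**

Let $\lambda=\lfloor\alpha\log_Mn\rfloor$ and $m=\lceil n/\lambda\rceil$. Cut $Z_1,\dots,Z_{m\lambda}$ into words $u_1,\dots,u_m$ of length $\lambda$, and let $n(u)$ be the number of occurrences of the word $u$.

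Each $n(u)$ is binomial with mean $mM^{-\lambda}\ge n^{1-\alpha}/\lambda$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely for all large $n$,

$$\max_un(u)\le2mM^{-\lambda}\le2Mn^{1-\alpha}.$$

Let $T(u,u')$ be the number of indices $i<m$ with $(u_i,u_{i+1})=(u,u')$, divided by $\max(n(u),1)$. Take states $(r,u)$ with $1\le r\le\lambda$ and $u\in E^\lambda$, each with weight $1$ and label $u(r)$. Define the kernel by

$$W\big((r,u),(r+1,u)\big)=1,\qquad W\big((\lambda,u),(1,u')\big)=\max\big(T(u,u'),e^{-2B_n}\big),$$

and let $W=e^{-2B_n}$ on all other pairs. By Lemma 2.5.1, this model belongs to $\mathcal P(B_n)$.

The row sums of $W$ are at most $1+\lambda M^\lambda e^{-2B_n}=1+o(1)$, so $\log\Xi_{V_n}\le o(n)$. The path that spells out the data has weight at least $(\max_un(u))^{-m}$. Hence

$$L_n^*(B_n,Z)\ge-\frac mn\log(2Mn^{1-\alpha})-o(1)\ \longrightarrow\ -\frac{1-\alpha}\alpha\log M .$$

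The uniform law fails because $\bar L(\Psi)\le-\log M$ for every $\Psi$. □
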